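\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\OL}{O(\log\Lambda)}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cC}{\mathcal{C}}

\title{On the Capacity Region of Molecular Interference Networks with Ligand-Receptors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $m$ transmitter-receiver pairs that use different molecule types or labels, with no intersymbol interference. Each receiver counts the bound receptors among $N$, and the molecules of the other pairs block these receptors. For fixed positive environment noise, we determine the capacity region within a gap independent of $N$, for every $m$ and every fixed blocking matrix. A fully connected network then carries $\frac14\log N+O(1)$ nats per user, half of the interference-free rate. This rate is achieved by a two-slot dilution scheme that needs an upper bound on the total blocking but no knowledge of the blocking coefficients. Without noise, treating interference as noise achieves an explicit region that lies within $\frac23\log\log(3N)+O(\log\Lambda)$ nats per user of the capacity region. Here $\Lambda\ge2$ bounds the concentrations, the blocking coefficients and the imbalance of blocking among the receivers. For this region the coefficient $\frac23$ cannot be reduced. For noiseless uniform networks with fixed concentration limits and blocking coefficient, the total capacity per user is $\frac12\log(1+\min\{N/m,\,N^{2/3}m^{-1/3}\})$ within a constant independent of both $N$ and $m$. In these networks, separate decoders come within a constant per user of a joint decoder exactly when $m$ is at least of order $\sqrt N$.
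\end{abstract}

\section{Introduction}
A ligand-receptor receiver measures a concentration by counting how many of its $N$ receptors are bound \cite{einolghozati}. In the steady state this count is binomial, and a single link carries $\frac12\log N+O(1)$ nats per slot \cite{xie,favano}. Giving every link of a network its own molecule type or label does not isolate the links, because a foreign molecule can occupy a receptor and keep the intended molecule away. Early multiuser analyses, such as \cite{atakan}, replaced this interference by its average. Aminian \emph{et al.} \cite{aminian} modeled its instantaneous effect and computed total capacities under joint decoding numerically. They also viewed the system as an interference channel, and obtained time-division and interference-as-noise inner bounds for two users with binary inputs and no environment noise. Later work has treated detection and receiver design under molecular interference \cite{kuscu,jamali}. To our knowledge, the capacity of this interference channel has not been determined to first order, even for two users.

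The Gaussian interference channel suggests that the problem should become difficult beyond two users. Its two-user capacity region is known within one bit \cite{etw}. For $m\ge3$ users, interference alignment gives each user half of its degrees of freedom if the channel varies \cite{cadambe}, and also for almost all constant gains \cite{motahari}. However, one half is not achievable when all gains are nonzero rationals \cite{etkin}. The fraction falls to $1/m$ when the transmitters know the gains only to finite precision \cite{davoodi}. Constant-gap results are available for special classes, such as weak interference \cite{geng} and symmetric gains outside an outage set \cite{ordentlich}. We show that the nonlinearity of receptor blocking removes both the arithmetic obstruction and the need to know the gains.

The results are the following.
\begin{itemize}
\item \textbf{Networks with Environment Noise:} For fixed parameters and positive noise, we find the capacity region within a gap independent of $N$, for any number of users and any blocking matrix (Theorem~\ref{th:noisy}). The result holds for all analytic receptor laws with values in $(0,1)$ and nonvanishing partial derivatives in which signal and interference do not combine additively. For the blocking law of \cite{aminian}, one code gives every user $\frac14\log N-O(1)$ for all matrices with bounded total blocking (Theorem~\ref{th:blind}).
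\item \textbf{Networks with Negligible Noise:} Without noise the region is larger, and power control with interference treated as noise is nearly optimal (Theorem~\ref{th:region}). The gap is $\frac23\log\log(3N)$ plus a term that is $O(\log m)$ whenever the normalized concentrations and blocking coefficients are at most one. For uniform networks with bounded concentrations and coefficients, we find the total capacity within a constant per user that depends on neither $N$ nor $m$ (Theorem~\ref{th:total}).
\item \textbf{Joint Decoding:} For noiseless labeled molecules with bounded concentrations, we find the multiple-access capacity region of \cite{aminian} within a constant per user (Theorem~\ref{th:mac}). For noiseless uniform networks, we determine when joint decoding matters and when sharing the receptors is better than dividing them.
\end{itemize}
For a fixed fully connected network, the rate per user is therefore $\frac12\log N$ with joint decoding, $\frac13\log N$ with separate decoding and no noise, and $\frac14\log N$ with separate decoding and positive noise, each up to a constant.

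Several ingredients come from earlier work. Repeating a symbol in two slots to cancel interference is the idea of ergodic and blind alignment \cite{nazer,jafar}. Those schemes rely on changes in the channel, whereas here the channel is static and the transmitters move its operating point. The pairwise outer bound follows the pattern of \cite{host}, and we quantize outputs as in \cite{bresler}. The exponential auxiliary variable in our main converse is a device from Bayesian inference for choice models \cite{caron}.

Rates are in nats per slot. Section~\ref{sec:model} gives the model. Sections~\ref{sec:noisy} and \ref{sec:clean} treat positive and negligible noise. Section~\ref{sec:compare} treats joint decoding and compares the scenarios, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{System Model}\label{sec:model}
There are $m\ge2$ pairs, and the slots are free of intersymbol interference. Transmitter $j$ sets a concentration $x_j$, and the environment adds a constant noise concentration $b_j\ge0$ of the same type. Both are measured in units of the dissociation constant of that type. The blocking matrix $B=(\beta_{ij})$ has nonnegative entries and zero diagonal. With $u_j=x_j+b_j$, let
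\begin{equation}\label{law}
D_i=1+\sum_{j}\beta_{ij}u_j,\qquad s_i=\frac{u_i}{D_i},\qquad p_i=\frac{s_i}{1+s_i}=\frac{u_i}{u_i+D_i}.
\end{equation}
Receiver $i$ observes $Y_i\sim\mathrm{Binomial}(N,p_i)$. We say that $j$ \emph{blocks} $i$ if $\beta_{ij}>0$. The network is \emph{fully connected} if this holds for all $i\ne j$. It is \emph{uniform} if all off-diagonal entries equal one number $\beta>0$ and all users have the same constraints and noise. The three scenarios of \cite{aminian} take the following form.

\textbf{Different Molecules and Receptors (DMDR):} Each type has its own colony with $N$ receptors, and the $Y_i$ are independent given the inputs. The entry $\beta_{ij}$ is the affinity with which type $j$ blocks receptor $i$, divided by its affinity for its own receptor.

\textbf{Different Labels, Same Receptors (DLSR):} All labels compete for one pool of $N$ receptors. This is \eqref{law} with $\beta_{ij}=1$ for $i\neq j$, and the $Y_i$ are jointly multinomial.

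\textbf{Same Molecules and Receptors (SMSR):} In place of \eqref{law}, all receivers have the same binding probability, which depends only on $\sum_jx_j$.

The messages are independent and uniform. A code of length $T$ must satisfy $0\le X_{jt}\le A_j$ and $\frac1T\sum_t\E X_{jt}\le\bar A_j$, where $0<\bar A_j\le A_j$. We write $\cC$ for the capacity region when decoder $i$ sees only $Y_i$, and $\cC^{MAC}$ when one decoder sees all outputs. Their largest sum rates are the total capacities $C_{total}$ and $C^{MAC}_{total}$.

For two regions, $\mathcal A\sqsubseteq_g\mathcal B$ means that $((R_1-g)^+,\dots,(R_m-g)^+)\in\mathcal B$ for every $R\in\mathcal A$. We use Fano's inequality, the entropy power inequality, the interference-as-noise inner bound $R_i\le I(X_i;Y_i)$ and the multiple-access coding theorem in their standard forms \cite{elgamal}.

\section{Capacity Analysis with Environment Noise}\label{sec:noisy}
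\subsection{Capacity Region}
Here we allow the more general binding probabilities
\begin{equation}\label{general}
p_i=F_i\Big(x_i,\sum_j\beta_{ij}x_j\Big).
\end{equation}
Call $F_i$ \emph{regular} if it is real-analytic near $[0,\infty)^2$ and, on this quadrant, takes values in $(0,1)$ and has nonvanishing partial derivatives $\partial_1F_i$ and $\partial_2F_i$. Call it \emph{non-additive} if the ratio $\partial_2F_i/\partial_1F_i$ is not constant there.

The law \eqref{law} corresponds to $F_i(x,y)=(x+b_i)/(x+b_i+c_i+y)$ with $c_i=1+\sum_j\beta_{ij}b_j$. If $b_i>0$, it is regular and non-additive, with ratio $-(x+b_i)/(c_i+y)$. The same is true of its cooperative version, in which the odds $s_i$ are raised to a positive power.

\begin{theorem}\label{th:noisy}
Fix $m$, $B$, the input constraints, and regular non-additive laws $F_1,\dots,F_m$. In particular, one may take \eqref{law} with all $b_j>0$. Let $\mathcal P$ be the set of $R\ge0$ such that
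\begin{equation}\label{poly}
R_i\le\tfrac12\log N\quad\text{for all } i,\qquad R_i+R_j\le\tfrac12\log N\quad\text{whenever } j \text{ blocks } i.
\end{equation}
There is a number $g$, independent of $N$, such that $\mathcal P\sqsubseteq_g\cC$ and $\cC\sqsubseteq_g\mathcal P$. In a fully connected network, $C_{total}=\frac m4\log N+O(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:noisy}. Non-additivity cannot be dropped. In SMSR all receivers are statistically identical, so each can decode every message and $C_{total}\le\frac12\log N+O(1)$. Time division, with one user active at a time, has the same limit. In a fully connected network with distinct types or labels, both are beaten to first order by the factor $m/2$.

\subsection{Blind Alignment by Dilution}
For the law \eqref{law}, the interference can be canceled without knowing it. In the reciprocal form familiar from enzyme kinetics \cite{lineweaver},
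\[
\frac1{p_i}=1+\frac1{u_i}+\sum_j\beta_{ij}\frac{u_j}{u_i}.
\]
The last term does not change when all concentrations are multiplied by one factor. Let the users produce $(u_1,\dots,u_m)$ in one slot and $(\theta u_1,\dots,\theta u_m)$ in the next. The two binding probabilities then satisfy
\begin{equation}\label{cancel}
\frac1{p_i}-\frac1{p_i'}=\frac{1-1/\theta}{u_i},
\end{equation}
which involves neither the other inputs nor $B$.

\begin{theorem}\label{th:blind}
Consider \eqref{law} with all $b_j>0$. Fix $D\ge1$ and $\theta>1$ with $(\theta^2-1)b_j\le\bar A_j$ for all $j$, and put $q_i=b_i/(b_i+D)$. There is a sequence of codes with rates
\begin{equation}\label{blindrate}
R_i\ge\frac14\log\frac{Nq_i^3(1-1/\theta)^4}{64\pi e\,b_i^2},
\end{equation}
in which encoder $i$ and decoder $i$ depend only on $N$, $\theta$, $b_i$, $D$ and the block length. The maximal error probability of each decoder tends to zero uniformly over all $B$ with $1+\theta^2\sum_j\beta_{ij}b_j\le D$ for all $i$.
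\end{theorem}

The proof is in Appendix~\ref{app:blind}. By Theorem~\ref{th:noisy}, exact knowledge of a fixed fully connected $B$ would improve the total rate only by a constant.

\section{Capacity Analysis with Negligible Noise}\label{sec:clean}
From now on the law is \eqref{law}, and $m$, $B$ and the constraints may vary with $N$. Let $\Lambda\ge2$ be any number such that, for all indices and all admissible inputs,
\begin{equation}\label{Lambda}
A_j+b_j\le\Lambda,\qquad \beta_{ij}\le\Lambda,\qquad D_i\le\Lambda D_k .
\end{equation}
If all $A_j+b_j$ and $\beta_{ij}$ are at most one, then $\Lambda=m$ works. A uniform network admits $\Lambda=\max\{2,A+b,\beta,1+\beta(A+b)\}$ for every $m$. The letter $c$ and the constants in $\OL$ are absolute.

\subsection{Capacity Region}
Suppose that user $j$ signals at a low level $a_j$. At receiver $i$, counting causes a relative error of order $(Na_i)^{-1/2}$, and blocking causes one of order $(\sum_j\beta_{ij}^2a_j^2)^{1/2}$. Lowering all levels together thus reduces the interference relative to the signal, which does not happen in an additive channel. Let $\mathcal T$ be the set of $R\geq0$ with $R_i\le\frac12\log(1+Na_i)$ for some $a\ge0$ that satisfies, for all $i$,
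\begin{equation}\label{three}
a_i\le\bar A_i,\qquad \sum_j\beta_{ij}a_j\le1,\qquad Na_i\sum_j\beta_{ij}^2a_j^2\le1 .
\end{equation}
The three conditions limit the signal, the mean blocking and the fluctuation of the blocking.

\begin{theorem}\label{th:region}
Let all $b_j=0$. For all $N$, $m$, $B$ and input constraints satisfying \eqref{Lambda},
\[
\mathcal T\sqsubseteq_{c\log\Lambda}\cC\qquad\text{and}\qquad \cC\sqsubseteq_{G}\mathcal T,\quad\text{where } G=\tfrac23\log\log(3N)+c\log\Lambda .
\]
The inner bound is achieved by uniform inputs, with interference treated as noise.
\end{theorem}

For fixed parameters, $\mathcal T$ is within a constant of the polytope of $R\ge0$ with
\begin{equation}\label{poly2}
R_i\le\tfrac12\log N\quad\text{for all }i,\qquad R_i+2R_j\le\log N\quad\text{whenever } j\text{ blocks } i.
\end{equation}
Indeed, \eqref{three} gives $(1+Na_i)(1+Na_j)^2=O(N^2)$ when $j$ blocks $i$. In the other direction, take $a_j=\epsilon e^{2R_j}/N$ with a small constant $\epsilon$. The double logarithm in $G$ is a property of the channel.

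\begin{proposition}\label{pr:loglog}
Let $m=2$, $\beta_{12}=1$, $\beta_{21}=0$, $A_j=\bar A_j=1$ and $b_j=0$. If $\cC\sqsubseteq_g\mathcal T$, then $g\ge\frac23\log\log N-O(1)$ as $N\to\infty$.
\end{proposition}

The gain comes from encoding information in the order of magnitude of the concentration, as in noncoherent fading channels \cite{lapidoth}. Both statements are proved in Appendix~\ref{app:region}.

\subsection{Total Capacity}
When the users are comparable, the double logarithm disappears from the total capacity. A small amount of noise can also be allowed.

\begin{theorem}\label{th:total}
Assume \eqref{Lambda}, and suppose that $\bar A\le\bar A_j\le\Lambda\bar A$ and $\beta/\Lambda\le\beta_{ij}\le\beta$ for all $i\ne j$, where $\bar A,\beta>0$. Put
\[
a^*=\min\Big\{\bar A,\ \frac1{m\beta},\ (Nm\beta^2)^{-1/3}\Big\}.
\]
If $b_j\le a^*$ for all $j$, then
\[
\Big|\frac{C_{total}}m-\frac12\log(1+Na^*)\Big|\le c\log\Lambda .
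\]
In particular, every fixed fully connected network without noise has $C_{total}=\frac m3\log N+O(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:total}. The converses of Theorems~\ref{th:region} and \ref{th:total} rest on Lemma~\ref{le:key} in Appendix~\ref{app:key}. To avoid a loss that grows with $m$, the fluctuations of all interferers must be added through the entropy power inequality, which requires independence. However, the accuracy to which an input matters depends on the total blocking, and revealing that total would make the inputs dependent. We reveal instead an exponential waiting time whose rate is the total blocking, together with the index of the user that caused the arrival. This gives the right scale and keeps the inputs independent.

\section{Joint Decoding and Comparison of the Scenarios}\label{sec:compare}
Let $\mathcal M$ be defined like $\mathcal T$, but without the third condition in \eqref{three}. The next result is proved in Appendix~\ref{app:mac}.

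\begin{theorem}\label{th:mac}
Consider DMDR or DLSR, and assume \eqref{Lambda}.
\begin{enumerate}
\item[(a)] If all $b_j=0$, then $\mathcal M\sqsubseteq_{c\log\Lambda}\cC^{MAC}$. For DLSR, also $\cC^{MAC}\sqsubseteq_{c\log\Lambda}\mathcal M$.
\item[(b)] Under the assumptions of Theorem~\ref{th:total} with all $b_j=0$,
\[
\frac{C^{MAC}_{total}}{m}=\frac12\log\Big(1+N\min\Big\{\bar A,\frac1{m\beta}\Big\}\Big)+\OL .
\]
\item[(c)] For fixed parameters and any noise, joint decoding gives all users the rate $\frac12\log N-O(1)$ simultaneously.
\end{enumerate}
\end{theorem}

\textbf{Joint and Separate Decoding:} For a noiseless uniform network with fixed $A$, $\bar A$ and $\beta$, Theorems~\ref{th:total} and \ref{th:mac} give
\begin{equation}\label{loss}
\frac{C_{total}^{MAC}-C_{total}}m=\frac16\Big(\log\frac N{m^2}\Big)^++O(1),
\end{equation}
uniformly in $N$ and $m$. If $D_i$ is replaced by its mean, the inner bound in Appendix~\ref{app:region} no longer needs the third condition in \eqref{three}. An average-interference model with optimized inputs therefore overstates the rate of separate decoders by an unbounded amount when $m=o(\sqrt N)$.

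\textbf{Sharing and Dividing the Receptors:} Suppose that $N_0$ receptors are available, so that $N=N_0$ in DLSR and $N=N_0/m$ in DMDR. Take $A=\bar A=1$, no noise, and uniform blocking $\beta\le1$ in DMDR. Within an absolute constant, $C_{total}/m$ equals
\begin{align*}
\text{DLSR:}\quad&\frac12\log\Big(1+\min\Big\{\frac{N_0}m,\ \frac{N_0^{2/3}}{m^{1/3}}\Big\}\Big),\\
\text{DMDR:}\quad&\frac12\log\Big(1+\min\Big\{\frac{N_0}{m\max\{1,m\beta\}},\ \frac{N_0^{2/3}}{m^{1/3}(m\beta)^{2/3}}\Big\}\Big).
\end{align*}
Up to that constant, DLSR is at least as good when $m\beta\ge1$, and DMDR is at least as good when $m\beta\le1$. The advantage of DMDR is unbounded if $m\beta\to0$ and $N_0/m^2\to\infty$. Thus the superiority of DLSR that was observed numerically in \cite{aminian} for joint decoding does not hold in general for separate decoders.

\section{Conclusion}\label{sec:concl}
We characterized the capacity region of ligand-receptor interference networks with any number of users in two regimes. With fixed parameters and positive noise, alignment is optimal within a constant, and the half rate can be reached without knowing the blocking coefficients. Without noise, power control alone is optimal within the gap of Theorem~\ref{th:region}. We have not determined the capacity when the noise tends to zero more slowly than $a^*$, or when only some of the types are noisy. The constants have not been optimized.

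\appendices

\section{Auxiliary Lemmas}\label{app:aux}
\begin{lemma}\label{le:bin}
Let $Y\sim\mathrm{Binomial}(N,\frac s{1+s})$ and $W=\lfloor\sqrt{Ns}\rfloor$.
\begin{enumerate}
\item[(a)] There is a law $Q_W$, depending on $s$ only through $W$, with $D(P_{Y|s}\|Q_W)\le4$.
\item[(b)] There is an estimator $\hat s(Y)\in[0,\Lambda]$ with $\E(\hat s-s)^2\le(1+\Lambda)^4s/N$ for all $s\le\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take the binomial law with odds $s'=(W+1)^2/N$. Bounding the divergence of each trial by its $\chi^2$-divergence gives
\[
D(P_{Y|s}\|Q_W)\le\frac{N(s-s')^2}{s'(1+s)^2}\le\frac{(2W+1)^2}{(W+1)^2}\le4 .
\]
(b) Clip $Y/N$ to $[0,\frac\Lambda{1+\Lambda}]$ and apply $p\mapsto p/(1-p)$, which is $(1+\Lambda)^2$-Lipschitz on this interval.
\end{proof}

\begin{lemma}\label{le:ent}
Let $V\ge0$ be integer-valued, with $\lambda=\log(1+V)$. Let $K$ be integer-valued and let $Z$ have a density. For all real $\rho$, $0<\epsilon\le1$ and $\delta>0$,
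\begin{align}
H(V)&\le\log(1+\E V)+1,\label{e1}\\
H(V)&\le\E\lambda+\epsilon\,\E|\lambda-\rho|+\log(17/\epsilon),\label{e2}\\
H(V)&\le\E\lambda+\log(1+\E\lambda)+4,\label{e3}\\
H(K)&\le2\,\E\log(1+|K|)+1,\label{e4}\\
h(Z)&\le\log(2\delta)+2\,\E\log(1+|Z|/\delta).\label{e5}
\end{align}
\end{lemma}
\begin{proof}
Entropy is at most the cross-entropy with any reference law. For \eqref{e1} use the geometric law of the same mean. For \eqref{e4} and \eqref{e5} use laws proportional to $(1+|k|)^{-2}$ and $(1+|z|/\delta)^{-2}$. For \eqref{e2} use the weights $(1+v)^{-1}e^{-\epsilon|\log(1+v)-\rho|}$. Grouping by $k=\lfloor\log(1+v)\rfloor$ shows that their sum is at most $2e\sum_ke^{-\epsilon|k-\rho|}\le6e/\epsilon$. Finally, \eqref{e3} follows from \eqref{e2} with $\rho=0$ and $\epsilon=1/(1+\E\lambda)$.
\end{proof}

In the converse proofs, bold letters denote blocks of length $T$, and the subscript $-j$ denotes all users except $j$. We put $s_{it}=p_{it}/(1-p_{it})$ and $W_{it}=\lfloor\sqrt{Ns_{it}}\rfloor$. If $\mathbf A$ and $\mathbf Z$ are functions of the codewords, Lemma~\ref{le:bin}(a) gives $I(\mathbf A;\bY_i|\bW_i,\mathbf Z)\le4T$. Hence
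\begin{equation}\label{quant}
I(\mathbf A;\bY_i|\mathbf Z)\le I(\mathbf A;\bW_i|\mathbf Z)+4T .
\end{equation}
By Fano's inequality, it suffices to prove the outer bounds on $\cC$ for the numbers $R_i=\frac1TI(\bX_i;\bY_i)$, where the $\bX_i$ are independent, admissible and finitely supported.

\section{Proof of Theorem~\ref{th:noisy}}\label{app:noisy}
Constants in this appendix may depend on everything except $N$ and $T$.

\textbf{Outer bound.} The odds are bounded, so $W_{it}$ takes $O(\sqrt N)$ values. By \eqref{quant}, $R_i\le\frac12\log N+O(1)$. Now let $j$ block $i$, and let $\mathbf Z$ collect the codewords of the remaining users. Independence and \eqref{quant} give
\begin{align*}
TR_i&\le H(\bW_i|\mathbf Z)-H(\bW_i|\bX_i,\mathbf Z)+4T,\\
TR_j&\le H(\bW_j|\bX_i,\mathbf Z)+4T .
\end{align*}
By regularity and compactness, $|\partial\sqrt{s_i}/\partial x_j|$ is bounded away from zero and $|\partial\sqrt{s_j}/\partial x_j|$ is bounded. Given all inputs except $x_j$, the value of $W_{it}$ therefore confines $X_{jt}$ to an interval of length $O(N^{-1/2})$. This leaves $O(1)$ possible values of $W_{jt}$. Thus $H(\bW_j|\bX_i,\mathbf Z)\le H(\bW_i|\bX_i,\mathbf Z)+O(T)$. Adding the two bounds gives $R_i+R_j\le\frac12\log N+O(1)$.

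\textbf{Reduction of the inner bound.} Write a point of $\mathcal P$ as $\frac12(\log N)\,d$, where $d\in[0,1]^m$ and $d_i+d_j\le1$ whenever $j$ blocks $i$. Such a $d$ is a convex combination of vectors $v\in\{0,\frac12,1\}^m$ that obey the same constraints \cite{nemhauser}. Explicitly, draw $\eta$ uniformly from $(0,\frac12)$. Set $v_i=0$ if $d_i<\eta$, $v_i=1$ if $d_i>1-\eta$, and $v_i=\frac12$ otherwise; then $\E v=d$. By time sharing, it suffices to achieve $\frac12v_i\log N-O(1)$ for each such $v$.

\textbf{Operating points.} On the box $\prod_j(0,\bar A_j)$, define
\[
\phi_i(x)=\frac{\partial_2F_i}{\partial_1F_i}\Big(x_i,\sum_j\beta_{ij}x_j\Big).
\]
Suppose that row $i$ of $B$ is nonzero. The argument of $F_i$ then ranges over an open set. By non-additivity and the identity theorem, the analytic function $\phi_i$ is not constant, so the pairs $(x,x')$ with $\phi_i(x)=\phi_i(x')$ form a null set. Fix a pair $(x,x')$ outside all these null sets.

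\textbf{The scheme.} In two consecutive slots, user $j$ sends $x_j+E_j$ and $x_j'+E_j'$. If $v_j=0$, then $E_j=E_j'=0$. If $v_j=\frac12$, then $E_j=E_j'$ is uniform on $[0,\epsilon]$. If $v_j=1$, then $E_j$ and $E_j'$ are independent and uniform on $[0,\epsilon]$. Here $\epsilon>0$ is a sufficiently small constant.

Suppose that $v_i=\frac12$ and row $i$ is nonzero. Every user that blocks $i$ has $v_j\le\frac12$, so the interference is perturbed by the same number $Z_i=\sum_j\beta_{ij}E_j$ in both slots. The map $(E_i,Z_i)\mapsto(p_i,p_i')$ has a nonsingular Jacobian at the origin, because $\phi_i(x)\ne\phi_i(x')$. For small $\epsilon$ it has a Lipschitz inverse on its range. In the remaining cases with $v_i>0$, the interference is not perturbed at all. Then $E_i$ and $E_i'$ are Lipschitz functions of $p_i$ and $p_i'$, since $\partial_1F_i\ne0$.

In each case, project $(Y_i/N,Y_i'/N)$ onto the compact set of possible $(p_i,p_i')$ and apply the inverse. This estimates $E_i$ and $E_i'$ with mean square error $O(1/N)$. The Gaussian bound on differential entropy gives
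\[
I(E_i,E_i';Y_i,Y_i')\ge v_i\log N-O(1).
\]
The interference-as-noise bound for the two-slot channel now yields the required rates.

In a fully connected network, averaging the pair constraints shows that the largest sum rate in $\mathcal P$ is $\frac m4\log N$. This gives the last assertion. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:blind}}\label{app:blind}
In each pair of slots, user $i$ chooses $u_i\in[b_i,\theta b_i]$ and sends $u_i-b_i$ followed by $\theta u_i-b_i$. Both inputs lie in $[0,\bar A_i]$. The symbol $z_i=(1-1/\theta)/u_i$ ranges over an interval of length $(1-1/\theta)^2/b_i$. Both binding probabilities are at least $q_i$.

The receiver forms $\hat p_i=\max\{Y_i/N,q_i\}$, likewise $\hat p_i'$, and $\hat z_i=1/\hat p_i-1/\hat p_i'$. We have $|1/\hat p_i-1/p_i|\le|Y_i/N-p_i|/(q_ip_i)$, whose mean square is at most $1/(Nq_i^3)$. By \eqref{cancel}, for any symbols of the other users,
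\[
\E(\hat z_i-z_i)^2\le\sigma^2:=\frac4{Nq_i^3},\qquad|\hat z_i-z_i|\le\frac2{q_i} .
\]
Over $T$ pairs of slots, these errors are independent given the codewords. By Chebyshev's inequality, the error vector has norm at most $r=\sqrt{2\sigma^2T}$ with probability tending to one, uniformly in $B$ and in the codewords.

Take as codebook a maximal subset of the cube of symbols with pairwise distances greater than $2r$, and decode to the nearest codeword. The maximal error probability tends to zero. By maximality, the balls of radius $2r$ around the codewords cover the cube. Each ball has volume at most $(16\pi e\sigma^2)^{T/2}$, so the number of codewords is at least
\[
\Big(\frac{(1-1/\theta)^4}{16\pi e\,\sigma^2b_i^2}\Big)^{T/2}.
\]
Dividing its logarithm by $2T$ gives \eqref{blindrate}. \hfill$\blacksquare$

\section{The Main Converse Lemma}\label{app:key}
We assume \eqref{Lambda} and allow any noise. Fix independent codewords as in Appendix~\ref{app:aux}, and put $\bU_j=\bX_j+b_j$. A variable without a time index is taken at an independent uniform time $t\in\{1,\dots,T\}$.

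Let $\bar s_j=\E s_j$. By \eqref{quant} and \eqref{e1},
\begin{equation}\label{single}
R_j\le\tfrac1TI(\bU_j;\bY_j|\bU_{-j})\le H(W_j)+4\le\tfrac12\log(1+N\bar s_j)+6 .
\end{equation}
Since $s_j\le u_j$ and $s_j\le\Lambda u_j/D_i$, we also have
\begin{equation}\label{means}
\bar s_j\le\bar A_j+b_j,\qquad\sum_j\beta_{ij}\bar s_j\le\Lambda .
\end{equation}

We now introduce the auxiliary variables. In each slot, put $w_0=1$ and $w_k=\beta_{1k}u_k$ for $1\le k\le m$, so that $\sum_{k\ge0}w_k=D_1$. Given the inputs, draw $(\tau,J)\in(0,\infty)\times\{0,\dots,m\}$ with density $w_Je^{-\tau D_1}$, independently over the slots. Then $\xi=\tau D_1$ is a standard exponential variable, and
\begin{equation}\label{xi}
\xi/\Lambda\le\tau D_i\le\Lambda\xi,\qquad\tau\le\xi .
\end{equation}
Define
\[
V_{jt}=\lfloor\sqrt{N\tau_tu_{jt}}\rfloor,\qquad\Gamma_t=(\tau_t,J_t,V_{1t},\dots,V_{mt}),\qquad\omega_t=(t,\Gamma^{t-1},\tau_t,J_t),
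\]
where $\Gamma^t=(\Gamma_1,\dots,\Gamma_t)$. The density $w_Je^{-\tau D_1}$ is a product of functions of the individual inputs. So is the indicator that the $V_{jt}$ take prescribed values. Consequently, \emph{the codewords $\bU_1,\dots,\bU_m$ are independent given $\omega_t$, and also given $\Gamma^t$.}

Let $\lambda_j=\log(1+V_j)$ and $\ell_j=\E[\lambda_j|\omega]$. Let $r_j$ be the entropy of the conditional law of $V_j$ at the observed value of $\omega$. Thus $\ell_j$ and $r_j$ are functions of $\omega$, and $\E r_j=H(V_j|\omega)$. Since $|\log(1+W_j)-\lambda_j|\le\log2+\frac12|\log(\tau D_j)|$, \eqref{xi} gives
\begin{equation}\label{WV}
\E|\log(1+W_j)-\lambda_j|=\OL .
\end{equation}

\begin{lemma}\label{le:key}
Let $S$ be a set of users with $\sum_{k\in S}\beta_{ik}\le\Lambda N$, and put
\[
\psi_i=\frac12\log\sum_{k\in S}\beta_{ik}^2e^{2(r_k+\ell_k)}-\log N,
\]
with $\log0=-\infty$. Then
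\begin{align}
R_i&\le\E r_i+\OL,\label{keyA}\\
R_i&\le H(W_i)-\E(\lambda_i+\psi_i)^++\OL.\label{keyB}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: proof of \eqref{keyA}.} By independence and \eqref{quant},
\[
TR_i\le H(\bW_i|\bU_{-i})+4T\le I(\bU_i;\Gamma^T|\bU_{-i})+H(\bW_i|\Gamma^T,\bU_{-i})+4T .
\]
Given $\Gamma_t$ and $\bU_{-i}$, the number $\sqrt{Ns_{it}}$ lies in a known interval of length $(\tau_tD_{it})^{-1/2}$. By \eqref{xi}, the last entropy is at most $T\,\E\log(2+\sqrt{\Lambda/\xi})=T\cdot\OL$.

We expand the mutual information by the chain rule. Put $D^\circ=D_1-w_i\ge1$, which is known from $\bU_{-i}$. Consider the reference density for $(\tau,J)$ that equals $\frac12w_Je^{-\tau D^\circ}$ for $J\ne i$ and $\frac12D^\circ e^{-\tau D^\circ}$ for $J=i$. It has total mass one. The true density exceeds it by a factor of at most $2\Lambda^2$, since $w_i\le\Lambda^2$. Hence
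\[
I(\bU_i;\tau_t,J_t|\Gamma^{t-1},\bU_{-i})\le\log(2\Lambda^2).
\]
The $V_{kt}$ with $k\ne i$ are functions of $\tau_t$ and $\bU_{-i}$, so the rest of $\Gamma_t$ contributes at most $H(V_{it}|\omega_t)$. Summing over $t$ proves \eqref{keyA}.

\emph{Step 2: reduction of \eqref{keyB} to one slot.} Fix $t$ and suppress it. Let $\hat D=\E[D_i|\Gamma^t]\ge1$ and $\hat W=\lfloor(Nu_i/\hat D)^{1/2}\rfloor$. Every $y\ge0$ satisfies $(y-\lfloor\sqrt y\rfloor^2)^2\le9y$. Taking $y=N\tau u_k$ gives $\Var(\tau u_k|\Gamma^t)\le9\,\E[\tau u_k|\Gamma^t]/N$. By conditional independence,
\[
\E\big[\tau^2(D_i-\hat D)^2\big]\le\frac9N\sum_k\beta_{ik}^2\E[\tau u_k]\le\frac{9\Lambda}N\E[\tau D_i]\le\frac{9\Lambda^2}N .
\]
Moreover,
\[
|W_i-\hat W|\le1+\sqrt{\frac{Nu_i}{\hat D}}\,\bigg|1-\sqrt{\frac{\hat D}{D_i}}\bigg|\le1+\sqrt{N\Lambda}\,\frac{\Lambda\,\tau|D_i-\hat D|}{\xi}.
\]
Since $\E\log(1+1/\xi)$ is finite, $\E\log(1+|W_i-\hat W|)=\OL$. By \eqref{e4}, both $H(\hat W_t|W_{it})$ and $H(W_{it}|\hat W_t)$ are $\OL$.

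The variables $\hat W_1,\dots,\hat W_{t-1}$ are functions of $(\bU_i,\omega_t)$. Therefore
\begin{align*}
H(\bW_i|\bU_i)&\ge H(\hat W_1,\dots,\hat W_T|\bU_i)-T\cdot\OL\\
&\ge\sum_tH(\hat W_t|\bU_i,\omega_t)-T\cdot\OL\ \ge\ \sum_tH(W_{it}|\bU_i,\omega_t)-T\cdot\OL .
\end{align*}
With \eqref{quant} and $H(\bW_i)\le TH(W_i)$, this gives
\begin{equation}\label{oneslot}
R_i\le H(W_i)-H(W_i|\bU_i,\omega)+\OL .
\end{equation}

\emph{Step 3: the entropy of the interference.} If no user in $S$ blocks $i$, then \eqref{oneslot} already implies \eqref{keyB}. Otherwise, for $k\in S$, draw $Q_k$ uniformly from $[V_k^2/N,(V_k+1)^2/N)$, using independent randomness. This interval contains $\tau u_k$. Given $\omega$, the differential entropy of $Q_k$ is
\[
r_k+\E\big[\log\tfrac{2V_k+1}{N}\,\big|\,\omega\big]\ge r_k+\ell_k-\log N .
\]
Put $y=\tau D_i$ and
\[
Z=\tau+\sum_{k\in S}\beta_{ik}Q_k+\sum_{k\notin S}\beta_{ik}\tau u_k-\mu,
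\]
where the function $\mu$ of $\omega$ is chosen so that $\E[Z-y|\omega]=0$. Given $\omega$, the summands are independent of each other and of $\bU_i$. By the entropy power inequality, the conditional law of $Z$ given $(\bU_i,\omega)$ has differential entropy at least $\psi_i$. Independence and $(2V_k+1)^2\le8N\tau u_k+2$ also give
\begin{equation}\label{Zy}
\E(Z-y)^2\le\sum_{k\in S}\beta_{ik}^2\,\frac{8N\E[\tau u_k]+2}{N^2}\le\frac{10\Lambda^2}N .
\end{equation}

Next we show that $W_i$ locates $Z$ to accuracy about $1/(1+V_i)$. Let $v=\sqrt{N\tau u_i}$ and $w=v/\sqrt y$, so that $V_i=\lfloor v\rfloor$ and $W_i=\lfloor w\rfloor$. The estimate $f=v^2/(1+W_i)^2$ is a function of $(W_i,\bU_i,\omega)$, and
\[
0\le y-f\le y\Big(1-\frac{w^2}{(1+w)^2}\Big)\le\frac{2y}{1+w}.
\]
We have $(1+v)/(1+w)\le\max\{1,\sqrt y\}$, $y\le\Lambda\xi$ and $v\le\sqrt{N\Lambda\xi}$. Hence
\[
(1+V_i)|Z-f|\le\big(1+\sqrt{\Lambda\xi}\big)\sqrt N\,|Z-y|+2(1+\Lambda\xi)^{3/2}.
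\]
By \eqref{Zy} and the Cauchy--Schwarz inequality, the right side has mean at most $\Lambda^c$. By Jensen's inequality, the nonnegative variable
\[
\varepsilon=\log2+2\,\E\big[\log\big(1+(1+V_i)|Z-f|\big)\,\big|\,\bU_i,\omega\big]
\]
has mean $\OL$.

Now fix the value of $(\bU_i,\omega)$, which determines $V_i$. Applying \eqref{e5} to $Z-f$ with $\delta=1/(1+V_i)$ gives $h(Z|W_i)\le-\lambda_i+\varepsilon$. Under this conditioning,
\[
H(W_i)\ge h(Z)-h(Z|W_i)\ge\psi_i+\lambda_i-\varepsilon .
\]
Entropy is nonnegative, so the right side can be replaced by $(\psi_i+\lambda_i)^+-\varepsilon$. Averaging and substituting in \eqref{oneslot} proves \eqref{keyB}.
\end{proof}

\section{Proofs of Theorem~\ref{th:region} and Proposition~\ref{pr:loglog}}\label{app:region}
\textbf{Inner bound.} Let $a$ satisfy \eqref{three}. For later use we allow $b_j\le a_j$ for all $j$. Take $X_j$ uniform on $[0,a_j]$, and consider a user with $a_i>0$. Then $D_i\le3$, $s_i\le2a_i$ and $\Var(D_i)\le1/(Na_i)$. With $\hat s_i$ from Lemma~\ref{le:bin}(b),
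\[
\hat s_i\,\E D_i-u_i=(\hat s_i-s_i)\,\E D_i+s_i(\E D_i-D_i).
\]
The mean square of this error is at most $\Lambda^ca_i/N$. Hence
\[
I(X_i;Y_i)\ge\log a_i-\tfrac12\log(2\pi e\Lambda^ca_i/N)=\tfrac12\log(Na_i)-\OL .
\]
Since mutual information is nonnegative, also $I(X_i;Y_i)\ge\frac12\log(1+Na_i)-\OL$.

\textbf{Outer bound.} Put $L=\log\log(3N)$ and $S=\{k:N\bar s_k\ge1\}$. By \eqref{means}, Lemma~\ref{le:key} applies to $S$ for every $i$. We have $\E\lambda_k\le\log(1+\sqrt{N\Lambda})$. By \eqref{e3} and \eqref{WV}, both $H(V_k)$ and $H(W_k)$ are therefore at most $\E\lambda_k+L+\OL$. Since $\E r_k\le H(V_k)$, inequality \eqref{keyA} gives
\[
\E(r_k+\ell_k)\ge2R_k-L-\OL .
\]
The quantity $\psi_i$ is a convex nondecreasing function of the numbers $r_k+\ell_k$. Drop the positive part in \eqref{keyB} and apply Jensen's inequality to obtain
\begin{equation}\label{outer}
R_i+\frac12\log\sum_{k\in S}\beta_{ik}^2e^{4R_k}\le\log N+2L+\OL .
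\end{equation}

Let $G=\frac23L+c\log\Lambda$ with $c$ large. Set $a_j=e^{2(R_j-G)}/N$ if $R_j>G$, and $a_j=0$ otherwise. Then $\frac12\log(1+Na_j)\ge(R_j-G)^+$. By \eqref{single}, every user with $a_j>0$ lies in $S$ and has $a_j\le\bar s_j/\Lambda$. The first two conditions of \eqref{three} follow from \eqref{means}. By \eqref{outer},
\[
Na_i\sum_k\beta_{ik}^2a_k^2\le\exp\big(4L+\OL-6G\big)\le1,
\]
which is the third condition. \hfill$\blacksquare$

\textbf{Proof of Proposition~\ref{pr:loglog}.} Here $\Lambda=2$. Put $w=\frac13\log N$, and let $-\log X_1$ and $-\log X_2$ be independent and uniform on $[0,w]$.

For user 2 we have $s_2=X_2$, and Lemma~\ref{le:bin}(b) gives $\E(\sqrt{\hat s_2}-\sqrt{s_2})^2=O(1/N)$. Since $h(\sqrt{X_2})=\log w-w/4-\log2$,
\[
I(X_2;Y_2)\ge\tfrac12\log N-\tfrac w4+\log w-O(1).
\]

For user 1 we have $N^{-1/3}/2\le s_1\le1$. Replace $\hat s_1$ by $\max\{\hat s_1,1/N\}$, which does not increase the error for large $N$. If $\hat s_1\ge s_1/2$, then $|\log(\hat s_1/s_1)|\le2|\hat s_1-s_1|/s_1$, and this bound has mean $O(N^{-1/3})$. The event $\hat s_1<s_1/2$ has probability $O(N^{-2/3})$, and on it $|\log(\hat s_1/s_1)|\le\log N$. Thus
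\[
\E\log\big(1+N^{1/3}|\log(\hat s_1/s_1)|\big)=O(1).
\]
Let $K=\lfloor-\log X_2\rfloor$, so that $e^{-K}\ge X_2\ge N^{-1/3}$. Note that $|\log X_1-\log\hat s_1|\le X_2+|\log(\hat s_1/s_1)|$. Applying \eqref{e5} given $K$, with $\delta=e^{-K}$, yields
\[
h(\log X_1|Y_1)\le H(K)-\E K+O(1)\le\log w-\tfrac w2+O(1).
\]
As $h(\log X_1)=\log w$, we obtain $I(X_1;Y_1)\ge w/2-O(1)$.

Some point of $\cC$ therefore has $R_1+2R_2\ge\log N+2\log\log N-O(1)$. Every point of $\mathcal T$ has $R_1+2R_2\le\log N+O(1)$, as noted at \eqref{poly2}. Hence $3g\ge2\log\log N-O(1)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:total}}\label{app:total}
The choice $a_j=a^*$ satisfies \eqref{three}, so the lower bound follows from Appendix~\ref{app:region}.

For the upper bound, \eqref{means} gives $\bar s_j\le(\Lambda+1)\bar A$. Using it for $i=1$ and $i=2$ also gives $\sum_j\bar s_j\le2\Lambda^2/\beta$. By \eqref{single} and concavity,
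\begin{equation}\label{twoterms}
\frac1m\sum_jR_j\le\frac12\log\Big(1+N\min\Big\{\bar A,\frac1{m\beta}\Big\}\Big)+\OL .
\end{equation}
If $m\beta>N$, the right side is $\OL$ and we are done. Otherwise Lemma~\ref{le:key} applies with $S=\{1,\dots,m\}$. It remains to prove that $\frac1m\sum_jR_j\le\rho+\OL$, where
\[
\rho=\frac13\log\frac N{\beta\sqrt m}=\frac12\log\big(N(Nm\beta^2)^{-1/3}\big).
\]
The idea is that spreading $\lambda_i$ away from $\rho$ gains entropy logarithmically but loses rate linearly.

\textbf{An averaging matrix.} For $m\le3$, let $P$ be the matrix of a cyclic shift. For $m\ge4$, let $P$ have zero diagonal and all other entries $1/(m-1)$. Then $P$ is doubly stochastic, and each row is uniform on at least $m/3$ off-diagonal positions. For every vector $x$,
\begin{equation}\label{invert}
\|x\|_1\le6\,\|(I+2P)x\|_1 .
\end{equation}
For $m\le3$ this follows from the triangle inequality. For $m\ge4$, put $y=(I+2P)x$. Then $\sum_ky_k=3\sum_kx_k$ and $\frac{m-3}{m-1}x_i=y_i-\frac2{3(m-1)}\sum_ky_k$, which gives $\|x\|_1\le3(1+\frac89)\|y\|_1$.

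\textbf{Two bounds on each rate.} Let $\epsilon=1/78$, and define
\[
z_i=\lambda_i-\rho,\qquad\bar z_i=\E[z_i|\omega],\qquad\zeta_i=z_i+2\sum_kP_{ik}\bar z_k,
\]
\[
\Delta_i=\ell_i+\epsilon\,\E\big[|z_i|\,\big|\,\omega\big]+\log(17/\epsilon)-r_i .
\]
By \eqref{e2}, $\Delta_i\ge0$. By definition, $r_i\ge\ell_i-\Delta_i$. The arithmetic-geometric mean inequality on the support of row $i$ of $P$ gives
\[
\psi_i\ge-3\rho+\sum_kP_{ik}(r_k+\ell_k)-\OL .
\]
It follows that $(\lambda_i+\psi_i)^+\ge\zeta_i^+-\sum_kP_{ik}\Delta_k-\OL$. Also, \eqref{e2} and \eqref{WV} give $H(W_i)\le\rho+\E z_i+\epsilon\,\E|z_i|+\OL$. Inequalities \eqref{keyA} and \eqref{keyB} now become
\begin{align*}
R_i-\rho&\le\E z_i+\epsilon\,\E|z_i|-\E\Delta_i+\OL,\\
R_i-\rho&\le\E z_i+\epsilon\,\E|z_i|-\E\zeta_i^++\sum_kP_{ik}\E\Delta_k+\OL .
\end{align*}

\textbf{Summation.} Add both lines and sum over $i$. The $\Delta$ terms cancel, because $P$ is doubly stochastic. We have $\sum_i\E\zeta_i=3\sum_i\E z_i$, and $\frac23\zeta-\zeta^+\le-\frac13|\zeta|$ for every real $\zeta$. Therefore
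\[
2\sum_i(R_i-\rho)\le2\epsilon\sum_i\E|z_i|-\frac13\sum_i\E|\zeta_i|+m\cdot\OL .
\]
Since $\E[\zeta|\omega]=(I+2P)\bar z$, inequality \eqref{invert} gives $\sum_i\E|\bar z_i|\le6\sum_i\E|\zeta_i|$. As $z=\zeta-2P\bar z$, we get $\sum_i\E|z_i|\le13\sum_i\E|\zeta_i|$. With $\epsilon=1/78$, the first two terms on the right have a nonpositive sum. This completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:mac}}\label{app:mac}
\textbf{Inner bounds.} Take $X_j$ uniform on $[0,a_j]$, and let $D^*$ bound all $D_i$ for these inputs. Let $S$ be a set of users with $a_j>0$, and fix the other inputs. The map $x_S\mapsto s_S$ has Jacobian matrix
\[
\mathrm{diag}(1/D_i)\,(I-M),\qquad M=(s_i\beta_{ij})_{i,j\in S}.
\]
The vector $u_S$ is almost surely positive and satisfies $Mu_S\le(1-1/D^*)u_S$. Hence all eigenvalues of the nonnegative matrix $M$ have modulus at most $1-1/D^*$. The Jacobian determinant thus has modulus at least $(D^*)^{-2|S|}$. The map is injective, because given $s_S$ the vector $u_S$ solves a linear system with matrix $I-M$. Consequently,
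\[
h(s_S|X_{S^c})\ge\sum_{i\in S}\log a_i-2|S|\log D^* .
\]
Lemma~\ref{le:bin}(b) gives $h(s_i|Y_i)\le\frac12\log(\Lambda^c(a_i+b_i)/N)$, so
\[
I(X_S;Y_1,\dots,Y_m|X_{S^c})\ge\sum_{i\in S}\Big(\frac12\log\frac{Na_i^2}{a_i+b_i}-2\log D^*-c\log\Lambda\Big).
\]
The left side is nondecreasing in $S$, so each summand may be replaced by its positive part. By the multiple-access coding theorem, these positive parts are simultaneously achievable rates.

If $b=0$ and $a$ satisfies the first two conditions of \eqref{three}, we may take $D^*=2$. This proves the inner bounds in (a) and (b). Taking $a_j=\bar A_j$ proves (c).

\textbf{Outer bounds.} In DLSR, the law of $Y_{-j}$ given $Y_j$ and the inputs does not depend on $u_j$. Hence $I(\bU_j;\bY_1,\dots,\bY_m|\bU_{-j})=I(\bU_j;\bY_j|\bU_{-j})$, and \eqref{single} also bounds the rates under joint decoding. Define $a_j$ as in Appendix~\ref{app:region}, now with $G=c\log\Lambda$. By \eqref{means}, the first two conditions of \eqref{three} hold. This proves (a), and \eqref{twoterms} proves (b) for DLSR.

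In DMDR the outputs are independent given the inputs. By \eqref{quant}, the total rate is at most
\[
\frac1T\sum_jI(\bU_1,\dots,\bU_m;\bY_j)\le\sum_j\big(H(W_j)+4\big).
\]
This again leads to \eqref{twoterms}, which completes (b). \hfill$\blacksquare$

\end{document}
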